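# The Exact Worst-Case Accuracy of Sums-of-Squares Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Lasserre and Yang enclose a set-membership estimate by a hierarchy of sums-of-squares (SOS) ellipsoids, and prove that it converges to the minimum enclosing ellipsoid (MEE). The known convergence rates have constants that depend on the constraints. We determine the exact worst-case accuracy at every order. For a $d$-dimensional projection of a set defined by concave quadratics, the order-$\kappa$ volume is at most $z_{\kappa,d}^{-d}$ times the minimum, where $z_{\kappa,d}$ is the largest zero of a Gegenbauer polynomial. This factor is optimal for every $d$ and $\kappa$. It does not depend on the number of constraints, their conditioning, or the ambient dimension. It follows from a comparison with the convex hull relaxation that holds for all basic semialgebraic sets. We also find the exact worst case of the relaxed Chebyshev center, and show that products of constraints reduce the worst-case error by at most an absolute factor.

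**Keywords:** Set-Membership Estimation, Minimum Enclosing Ellipsoid, Sums of Squares, Gegenbauer Polynomials

## 1 Introduction

Set-membership estimation returns all parameters that agree with the measurements and with a bound on the noise. The result is often a basic semialgebraic set
$$\mathcal S=\{\theta\in\mathbb R^n: g_i(\theta)\ge0,\ i=1,\dots,l_g,\quad h_j(\theta)=0,\ j=1,\dots,l_h\}.$$
One is interested in its projection $\mathcal S_\xi$ onto $d$ coordinates $\xi=P\theta$.

**Enclosing Ellipsoids.** Building on Nie and Demmel (2005), Tang et al. (2024) enclose $\mathcal S_\xi$ by solving a semidefinite program (SDP) of order $\kappa$. Their main theorem (Theorem 1 there) says that, for Archimedean constraints, these ellipsoids tend to the MEE as $\kappa\to\infty$. Their Theorem 2 says the same for the Chebyshev radius.

**Example 1 (System Identification).** Let $x_{t+1}=\phi_t+\Phi_t\theta+\epsilon_t$, with $\phi_t,\Phi_t$ known and $\|\epsilon_t\|\le\beta$. Each time step gives a concave quadratic $g_t=\beta^2-\|x_{t+1}-\phi_t-\Phi_t\theta\|^2$. For a scalar state, this constraint is a slab.

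**Challenges.** Only small orders are affordable, and the constraints change with each data set. The optimal effective Positivstellensätze give a volume error $O(\kappa^{-2}\log^4\kappa)$ in general (Blomenhofer et al., 2026; Zhao and Gan, 2026). The error is $O(\kappa^{-4})$ when the active constraint gradients are linearly independent (Blomenhofer et al., 2026). The constants and the starting orders depend on the constraints, so these rates give no guarantee at a prescribed order.

**Contributions.** Let $\rho_\kappa$ be the $d$-th root of the ratio between the order-$\kappa$ volume and the minimum volume. Over all sets defined by concave quadratics, as in Example 1, we prove for $d,\kappa\ge2$ that
$$\sup\rho_\kappa=\frac1{z_{\kappa,d}},\qquad \frac1{z_{\kappa,d}^2}-1=\Theta\!\left(\frac{d^2}{\kappa(\kappa+d)}\right),$$
with absolute constants in $\Theta$. The supremum is $\sqrt d$ at order two and $\sec(\pi/2\kappa)$ in the plane. More generally, we find the exact worst case over all sets, convex or not, whose convex hull relaxation is exact at a given order. Some such hypothesis is needed, since general nonconvex constraints admit no uniform bound.

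**Paper Organization.** Section 2 states the main results, and Section 3 gives extensions and limits. Section 4 concludes. The proofs are in Appendices A–F, and related work is in Appendix G.

## 2 Accuracy of the SOS Ellipsoid at a Fixed Order

Throughout, $d\ge2$, and $\mathcal S_\xi$ is bounded and lies in no hyperplane. Write $\mathcal E_\star=\mathrm{MEE}(\mathcal S_\xi)$, and let $B$ be the unit ball. With $g_0=1$, define the convex cone
$$\mathcal Q_\kappa=\Big\{\sum_{i=0}^{l_g}\sigma_ig_i+\sum_{j=1}^{l_h}\lambda_jh_j:\ \sigma_i\text{ SOS},\ \deg(\sigma_ig_i)\le2\kappa,\ \deg(\lambda_jh_j)\le2\kappa\Big\}.$$
The program of Tang et al. (2024) is
$$\max\ \log\det E\quad\text{subject to}\quad 1-(\xi^{\mathsf T}E\xi+2b^{\mathsf T}\xi+c)\in\mathcal Q_\kappa,\quad\begin{bmatrix}E&b\\b^{\mathsf T}&c\end{bmatrix}\succeq0.\tag{1}$$

Call an ellipsoid $\{\|\xi-\mu\|_E\le1\}$ *$\kappa$-certified* if $1-\|\xi-\mu\|_E^2\in\mathcal Q_\kappa$. For $E\succ0$, the matrix inequality in (1) says $c\ge b^{\mathsf T}E^{-1}b$. Since $\mathcal Q_\kappa$ contains the nonnegative constants, (1) minimizes volume over the $\kappa$-certified ellipsoids. Let $V_\kappa\in(0,\infty]$ be the infimum of these volumes, and put
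$$\rho_\kappa=(V_\kappa/\mathrm{Vol}\,\mathcal E_\star)^{1/d}.$$

The order-$r$ *convex hull relaxation* is the closed convex set
$$K_r=\{\xi:\ \ell(\xi)\ge0\text{ for every affine }\ell\text{ with }\ell(P\theta)\in\mathcal Q_r\}\supseteq\mathcal S_\xi.$$
Finally, $z_{k,d}$ is the largest zero of the degree-$k$ orthogonal polynomial for the weight $(1-s^2)^{(d-3)/2}$ on $[-1,1]$.

**Theorem 1 (Comparison with the Convex Hull Relaxation).** *Let the constraints be arbitrary. Let $r\ge1$, $k\ge2$ and $\kappa=r+k-1$, and suppose that $K_r$ is bounded. Then:*

*(i) if an ellipsoid contains $K_r$, its dilation about its center by any factor greater than $1/z_{k,d}$ is $\kappa$-certified;*

*(ii) $\mathrm{Vol}\,\mathrm{MEE}(K_\kappa)\le V_\kappa\le z_{k,d}^{-d}\,\mathrm{Vol}\,\mathrm{MEE}(K_r)$.*

The proof, in Appendix B, averages the tangent half-spaces of a ball against explicit squares. For Archimedean constraints, $K_r$ decreases to $\operatorname{conv}\mathcal S_\xi$ by Putinar's theorem (Putinar, 1993). Letting $r,k\to\infty$ in (ii) therefore recovers the convergence proved by Tang et al.

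Call the constraints *$r$-exact* if $K_r=\overline{\operatorname{conv}}\,\mathcal S_\xi$. A polynomial $g$ is *SOS-concave* if $-\nabla^2g=A^{\mathsf T}A$ for a polynomial matrix $A$. Concave quadratics are SOS-concave.

**Theorem 2 (Exact Worst-Case Ratio).** *Let $\kappa>r\ge1$ and $k=\kappa-r+1$.*

*(i) If the constraints are $r$-exact, then $\rho_\kappa\le1/z_{k,d}$.*

*(ii) If the $g_i$ are SOS-concave of degree at most $2r$ and the $h_j$ are affine, then the constraints are $r$-exact.*

*(iii) The supremum of $\rho_\kappa$ over the instances in (ii) equals $1/z_{k,d}$, already for Archimedean instances with $n=d$. For $r=1$, one may restrict to intersections of half-spaces, of balls, or of slabs. At order $\kappa=r$ the supremum is infinite.*

Appendix C contains the proof. The upper bound needs no constraint qualification, and $\mathcal S$ itself may be unbounded. Appendix A shows that, for $k\ge2$,
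$$\frac{2(d-1)}{k(k-1)}\le\frac1{z_{k,d}^2}-1\le\frac{d^2-1}{(k-1)(k+d-1)}.\tag{2}$$
For fixed $d$ we also have
$$1/z_{k,d}=1+(j_d^2/2+o(1))k^{-2},\tag{3}$$
where $j_d$ is the first positive zero of the Bessel function $J_{(d-3)/2}$ (Szegő, 1975, Theorem 8.1.2).

| | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ | $\kappa=7$ |
|---|---|---|---|---|
| $d=2$ | 1.414 | 1.155 | 1.082 | 1.026 |
| $d=3$ | 1.732 | 1.291 | 1.161 | 1.054 |
| $d=4$ | 2.000 | 1.414 | 1.236 | 1.082 |

*Table 1: The worst-case value of $\rho_\kappa$ in Example 1, rounded.*

**Certifying Accuracy.** In Example 1, one solution of (1) gives $z_{\kappa,d}^dV_\kappa\le\mathrm{Vol}\,\mathcal E_\star\le V_\kappa$. This guarantee holds for every trajectory length, and it survives the removal of redundant constraints.

## 3 Extensions and Limits

### 3.1 A Smaller Program

**Proposition 3 (Multipliers in $\xi$ Only).** *Let the $g_i$ be concave quadratics and the $h_j$ affine, and let $\kappa\ge2$. In (1), restrict $\sigma_i$ ($i\ge1$) and $\lambda_j$ to polynomials in $\xi$ of degree at most $2\kappa-2$. Restrict $\sigma_0$ to sums of squares from the span of $\xi^\alpha$ and $\theta_m\xi^\alpha$, where $|\alpha|\le\kappa-1$ and $m\le n$. The worst-case ratio is still $1/z_{\kappa,d}$.*

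The restricted SDP has $l_g$ Gram matrices of size $\binom{d+\kappa-1}{d}$ and one that is at most $n+1$ times larger. By (2), order $O(d/\sqrt\varepsilon)$ gives $\rho_\kappa\le1+\varepsilon$ for $0<\varepsilon\le1$. For fixed $d$, the size is thus polynomial in $n$, $l_g$, $l_h$ and $1/\varepsilon$.

### 3.2 Relaxed Chebyshev Center

Fix $Q\succ0$. Let $\eta_\star=\min_\mu\sup_{\xi\in\mathcal S_\xi}\|\xi-\mu\|_Q^2$, with minimizer $\mu_\star$. The order-$\kappa$ relaxation of Tang et al. (2024) is
$$\eta_\kappa=\sup\{L(\|\xi\|_Q^2)-\|L(\xi)\|_Q^2:\ L\text{ linear},\ L(1)=1,\ L\ge0\text{ on }\mathcal Q_\kappa\}.$$
Its center is $\mu_\kappa=L(\xi)$ for an optimal $L$.

**Theorem 4 (Exact Ratio for the Chebyshev Center).** *For $r$-exact constraints and $k=\kappa-r+1\ge2$, we have $\eta_\kappa\le\eta_\star/z_{k,d}^2$, and every optimal $L$ satisfies*
$$\eta_\kappa+\|\mu_\kappa-\mu_\star\|_Q^2\le\eta_\star/z_{k,d}^2.$$
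*The supremum of $\eta_\kappa/\eta_\star$ is $1/z_{k,d}^2$. At order $\kappa=r$ it is infinite.*

So in Example 1, the first-order radius of Eldar et al. (2008) can be arbitrarily too large. The second-order radius is always within a factor $\sqrt d$ of the optimum.

### 3.3 Distance to the MEE

The ellipsoid converges more slowly than its volume. Let $\Delta_\kappa$ be the Hausdorff distance from an optimal ellipsoid of (1) to $\mathcal E_\star$, in affine coordinates where $\mathcal E_\star=B$.

**Theorem 5 (Sharp Order of the Distance).** *There are constants $c_d,C_d>0$, depending only on $d$, such that:*

*(i) $\Delta_\kappa\le C_d/(\kappa-r+1)$ for $r$-exact constraints and $\kappa>r$;*

*(ii) for $d\ge3$ and every large $\kappa$, some instance defined by concave quadratics has $\Delta_\kappa\ge c_d/\kappa$.*

Theorems 4 and 5 are proved in Appendix D.

### 3.4 Products of Constraints

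Define $\mathcal T_\kappa$ like $\mathcal Q_\kappa$, with all products of distinct $g_i$ added as generators. This gives the stronger Schmüdgen hierarchy.

**Theorem 6 (Products Gain at Most a Constant).** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $\kappa\ge1$, there is a polytope in $\mathbb R^d$, given by linear inequalities, for which every ellipsoid $\mathcal E$ certified by $\mathcal T_\kappa$ satisfies*
$$\left(\frac{\mathrm{Vol}\,\mathcal E}{\mathrm{Vol}\,\mathcal E_\star}\right)^{2/d}\ge1+\frac{c\,d^2}{\kappa(\kappa+d)}.$$

The proof is in Appendix E. Since $\mathcal Q_\kappa\subseteq\mathcal T_\kappa$, this matches (2). For concave quadratics and $\kappa\ge2$, the worst case of $\rho_\kappa^2-1$ is therefore $\Theta(d^2/(\kappa(\kappa+d)))$ in both hierarchies.

### 3.5 Other Constraints

**Proposition 7 (Concave and Nonconcave Constraints).**

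*(i) Fix $n\ge d$ and $D,M\ge2$. Consider instances with $l_h=0$ and any number of concave $g_i$ of degree at most $D$. Suppose that one of them is $M^2-\|\theta\|^2$ and that $\mathcal S$ contains a ball of radius one. Over this class, $\sup\rho_\kappa=1+(j_d^2/2+o(1))\kappa^{-2}$.*

*(ii) For every $\kappa$, the ratio $\rho_\kappa$ is unbounded over Archimedean instances with $n=d$ and three quadratic constraints, even when $\mathcal S$ is a fixed convex body.*

Appendix F gives the proof. Part (i) is the only result that uses a theorem of Blomenhofer et al. (2026).

## 4 Conclusions

The SOS ellipsoid is as accurate as the convex hull relaxation, up to an explicit and optimal factor. For system identification, this gives the exact worst case at every order and in every dimension. Our extremal instances use many constraints, and we do not determine the worst case for a prescribed number of them.

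## Appendix A. Preliminaries

Let $\omega$ be uniform on $S^{d-1}$. Its coordinate $s=\omega_1$ has density proportional to $(1-s^2)^{(d-3)/2}$. Let $\pi_j$ be the orthonormal polynomials of $s$, with positive leading coefficients. They have parity $j$ and satisfy
$$s\pi_j=b_{j-1}\pi_{j-1}+b_j\pi_{j+1},\qquad b_j>0,\quad\pi_{-1}=0.$$
By interlacing, $\pi_j(z_{k,d})>0$ for $j<k$. Note that $z_{1,d}=0$.

**Lemma A1.** *If $\sigma$ is a nonnegative polynomial of degree at most $2k-2$ and $\|u\|=1$, then $\mathbb E[\sigma(\omega)(z_{k,d}-\langle u,\omega\rangle)]\ge0$.*

*Proof.* The conditional mean $F(s)=\mathbb E[\sigma(\omega)\mid\langle u,\omega\rangle=s]$ is a polynomial of degree at most $2k-2$, nonnegative on $[-1,1]$. Gauss quadrature at the zeros of $\pi_k$ has positive weights and is exact for $(z_{k,d}-s)F(s)$. This function is nonnegative at every node. ∎

**Lemma A2.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with mean zero and covariance $\Sigma\succ0$. If $E\succ0$ and $\int\|\xi-\mu\|_E^2\,d\nu\le1$, then $\det E\le\det(d\Sigma)^{-1}$. Equality forces $\mu=0$ and $E=(d\Sigma)^{-1}$.*

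*Proof.* By the AM–GM inequality, $1\ge\operatorname{tr}(E\Sigma)+\|\mu\|_E^2\ge d\det(E\Sigma)^{1/d}$. The equality case follows from that of AM–GM. ∎

**Proof of (2).** We use the classical Euler–Rayleigh method. Laplace's integral says that $\pi_k(s)$ is proportional to $\mathbb E(s+i\sqrt{1-s^2}\,\omega_1')^k$, with $\omega'$ uniform on $S^{d-2}$. Put $t=s^{-2}-1$. Then $\pi_k(s)/s^k$ is proportional to
$$\prod_j(1-v_jt)=1-e_1t+e_2t^2-\cdots,\qquad e_1=\frac{k(k-1)}{2(d-1)},\quad e_2=\binom k4\frac3{d^2-1}.$$
Here $v_j=1/(s_j^{-2}-1)$, and $s_j$ runs over the positive zeros. Hence
$$e_1\ge\max_jv_j\ge\frac{\sum v_j^2}{\sum v_j}=e_1-\frac{2e_2}{e_1}=\frac{(k-1)(k+d-1)+(d-1)(k-2)}{d^2-1}.$$
Since $\max_jv_j=1/(z_{k,d}^{-2}-1)$, this proves (2). ∎

## Appendix B. Proof of Theorem 1

Write $z=z_{k,d}$. For $0\le j<k$, put $a_j=\pi_j(z)>0$. For $0\le j\le k-2$, put $w_j=b_ja_ja_{j+1}>0$. Define
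$$W(t)=\sum_{j=0}^{k-2}w_jt^j,\qquad p_u(x)=\sum_{j=0}^{k-1}a_j\|x\|^j\,\pi_j\!\left(\frac{\langle u,x\rangle}{\|x\|}\right).$$
By parity, $p_u$ is a polynomial in $x$ of degree at most $k-1$.

**Lemma B1 (A Ball from Its Half-Spaces).** *Let $u$ be uniform on $S^{d-1}$, and write $t=\|x\|^2$. Then*
$$W(1)(1-t)=\mathbb E_u\big[p_u(x)^2(z-\langle u,x\rangle)\big]+(1-t)^2\sum_{j=1}^{k-2}w_j(1+t+\dots+t^{j-1}).\tag{4}$$

*Proof.* Orthonormality and the recurrence give
$$\mathbb E_u\,p_u^2=\sum_{j=0}^{k-1}a_j^2t^j,\qquad\mathbb E_u[\langle u,x\rangle p_u^2]=2tW(t).$$
Evaluate the recurrence at $z$, multiply by $a_j$, and use $\pi_k(z)=0$. This gives $za_j^2=w_{j-1}+w_j$, where $w_{-1}=w_{k-1}=0$. Thus $z\,\mathbb E_u\,p_u^2=(1+t)W(t)$, and the expectation in (4) equals $(1-t)W(t)$. The last term of (4) equals $(1-t)(W(1)-W(t))$. ∎

**Affine functions positive on $K_r$ belong to $\mathcal Q_r$.** Let $\mathcal A$ be the cone of affine functions of $\xi$ that lie in $\mathcal Q_r$. Write the elements of its dual cone as $(t,\xi)$, with $t$ paired with the constant term. Since $1\in\mathcal A$, we have $t\ge0$.

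If $t>0$, membership in the dual cone means $\xi/t\in K_r$. If $t=0$, then $\xi$ is a recession direction of the nonempty bounded set $K_r$, so $\xi=0$. By the bipolar theorem, $\overline{\mathcal A}$ consists of all affine functions nonnegative on $K_r$. A function positive on the compact set $K_r$ is interior to $\overline{\mathcal A}$. It therefore lies in $\mathcal A$, by convexity.

**Part (i).** Write the ellipsoid as $\{\|y\|\le1\}$, with $y=E^{1/2}(\xi-\mu)$. Fix $\tau>1$ and put $x=zy/\tau$. For every unit vector $u$, the function $z-\langle u,x\rangle$ is positive on $K_r$, so it lies in $\mathcal Q_r$. Hence $p_u(x)^2(z-\langle u,x\rangle)\in\mathcal Q_\kappa$.

These polynomials form a compact subset of a finite-dimensional space. Their mean lies in their convex hull, and so in $\mathcal Q_\kappa$. The last term of (4) is an SOS of degree at most $2k-2$. Therefore $1-\|x\|^2\in\mathcal Q_\kappa$, which certifies the dilation by $\tau/z$.

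**Part (ii).** The upper bound follows from (i), applied to $\mathrm{MEE}(K_r)$ with $\tau\downarrow1$. For the lower bound, suppose $1-\|y\|^2\in\mathcal Q_\kappa$. For every unit vector $u$,
$$1-\langle u,y\rangle=\tfrac12(1-\|y\|^2)+\tfrac12\|y-u\|^2\in\mathcal Q_\kappa.$$
So every $\kappa$-certified ellipsoid contains $K_\kappa$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 3

**Theorem 2(i)** is immediate from Theorem 1(ii).

**Theorem 2(ii).** This is essentially due to Helton and Nie (2010). We include an argument that does not need Slater's condition. It uses two known facts.

- A convex polynomial bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there (Belousov and Klatte, 2002).
- If $-f$ is SOS-concave, $f(a)=0$ and $\nabla f(a)=0$, then $f$ is SOS (Helton and Nie, 2010).

Let $\ell$ be affine and positive on $\overline{\operatorname{conv}}\,\mathcal S_\xi$. Let $F(\theta)$ be the vector with entries $\ell(P\theta)$, $-g_i$ and $\pm h_j$. The set $C=\{v:F(\theta)\le v\text{ for some }\theta\}$ is convex and does not contain $0$.

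The set $C$ is also closed. Indeed, for $v\in\overline C$, the infimum of $t$ subject to $t\ge0$ and $F(\theta)\le v+t\mathbf 1$ is zero. It is attained by the first fact.

Strictly separate $0$ from $C$. Since $C$ is upward closed, we obtain constants $c_0,c_i\ge0$, $c_j'\in\mathbb R$ and $\delta>0$ with
$$f:=c_0\ell-\sum_ic_ig_i-\sum_jc_j'h_j\ge\delta\quad\text{on }\mathbb R^n.$$
Evaluating at a point of $\mathcal S$ shows $c_0>0$. By the two facts, $f$ attains its minimum and is SOS. Thus
$$c_0\ell=f+\sum_ic_ig_i+\sum_jc_j'h_j\in\mathcal Q_r.\tag{5}$$
Such functions $\ell$ cut out $\overline{\operatorname{conv}}\,\mathcal S_\xi$, so the constraints are $r$-exact.

**Theorem 2(iii).** Allow $k=1$, and write $z=z_{k,d}$. Fix $\varepsilon>0$ and $R>0$ with $\gamma:=1-Rz>0$. Choose a finite set $U\subset S^{d-1}$ so dense that
$$\Pi_U=\{\theta\in\mathbb R^d:\langle u,\theta\rangle\le1\ \ \forall u\in U\}\subseteq(1+\varepsilon)B.$$
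For $u\in U$, take
$$g_u=1-\langle u,\theta\rangle-q_u(\theta),\qquad q_u=\gamma(\|\theta\|/R)^{2r}.$$
These constraints are SOS-concave, and for $r=1$ they define balls. For $r=1$ we may instead take $q_u=0$, which gives half-spaces. We may also take $q_u=(1-\langle u,\theta\rangle)^2/(2\beta)$ with $\beta$ large. This gives the slabs $2\beta g_u=\beta^2-(\langle u,\theta\rangle-1+\beta)^2\ge0$.

In each case $0$ is interior to $\mathcal S$, and $\mathcal S\subseteq\Pi_U$. The instance is Archimedean, because Theorems 1(i) and 2(ii) provide a certified ellipsoid in $\theta$. Also $q_u(R\omega)\le\gamma$, so
$$g_u(R\omega)\ge R(z-\langle u,\omega\rangle).$$
An SOS multiplier of $g_u$ in $\mathcal Q_\kappa$ has degree at most $2\kappa-2r=2k-2$. Lemma A1 therefore gives
$$\mathbb E f(R\omega)\ge0\qquad\text{for all }f\in\mathcal Q_\kappa.\tag{6}$$
By Lemma A2, every $\kappa$-certified ellipsoid has volume at least $\mathrm{Vol}(RB)$. Thus $\rho_\kappa\ge R/(1+\varepsilon)$. Let $\varepsilon\downarrow0$ and $R\uparrow1/z$, or $R\to\infty$ when $k=1$. ∎

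**Proposition 3.** For $r=1$, the certificate (5) has constant multipliers, and $f$ is a sum of squares of affine functions of $\theta$. Multiplying it by $p_u(x)^2$, a polynomial in $\xi$, gives a certificate of the restricted form. The last term of (4) has this form too. So the proof of Theorem 1(i) applies. The lower bound persists because the restricted cone is contained in $\mathcal Q_\kappa$. ∎

## Appendix D. Proofs of Theorems 4 and 5

**Theorem 4.** By Theorem 1(i), every feasible $L$ satisfies $L(\|\xi-\mu_\star\|_Q^2)\le\eta_\star/z_{k,d}^2$. The left side equals
$$L(\|\xi\|_Q^2)-\|L(\xi)\|_Q^2+\|L(\xi)-\mu_\star\|_Q^2,$$
which gives both upper bounds. For sharpness, change coordinates so that $Q=I$, and use the instances of Appendix C. By (6), $L(f)=\mathbb Ef(R\omega)$ is feasible. Hence $\eta_\kappa\ge R^2$, while $\eta_\star\le(1+\varepsilon)^2$. ∎

**Theorem 5(i).** Normalize $\mathcal E_\star=B$, and put $k=\kappa-r+1$. John's theorem (John, 1948) gives a probability measure on $\overline{\mathcal S_\xi}$ with mean zero and covariance $I/d$. An optimal pair $(E,\mu)$ therefore satisfies $\operatorname{tr}E/d+\|\mu\|_E^2\le1$.

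Let $e_i$ be the eigenvalues of $E$. Theorem 2(i) and (2) give
$$\sum_i(e_i-1-\log e_i)+d\|\mu\|_E^2\le-\log\det E\le d\log z_{k,d}^{-2}=O_d(k^{-2}).$$
So the $e_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $d$. On that interval, $e-1-\log e$ is at least a positive multiple of $(e-1)^2$. Hence $\|E-I\|+\|\mu\|=O_d(1/k)$.

**Theorem 5(ii).** Write $\theta=\xi=(v,y)\in\mathbb R\times\mathbb R^{d-1}$, and put
$$a=d^{-1/2},\quad b=\sqrt{1-a^2},\quad\zeta=z_{\kappa,d-1},\quad\delta=b\sqrt{1-\zeta^2},\quad w=a^2-v^2.$$
By (2), $\delta$ has order $1/\kappa$ for fixed $d$. Take $\kappa$ so large that $\delta\le a^2$, and set $m=(\sqrt{b^2+\delta}-\zeta b)/\delta>0$. For a finite set $U\subset S^{d-2}$, use the concave quadratics
$$1-\|\theta\|^2=b^2+w-\|y\|^2,\qquad w,\qquad\zeta b+mw-\langle u,y\rangle\quad(u\in U).$$

*The solution of (1) is $B$.* The ball $B$ is certified by the first constraint. Let $\nu$ be the law of $(\pm a,b\omega')$, with an independent uniform sign and $\omega'$ uniform on $S^{d-2}$. The first two constraints vanish on its support. The others equal $b(\zeta-\langle u,\omega'\rangle)$ there. By Lemma A1, $\int f\,d\nu\ge0$ on $\mathcal Q_\kappa$. Since $\nu$ has mean zero and covariance $I/d$, Lemma A2 shows that $B$ is the unique optimal ellipsoid.

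*The true MEE.* As $U$ increases to a dense set, $\mathcal S$ decreases to the convex body
$$\mathcal S_\infty=\{w\ge0,\ \|y\|^2\le\min(b^2+w,\ (\zeta b+mw)^2)\}.$$
We claim that its MEE is
$$\mathcal E'=\{\|y\|^2\le b^2-\delta^2+(1+\delta)w\}=\{\|y\|^2+(1+\delta)v^2\le H\},\qquad H=1-\delta^2+\delta a^2.$$
On $0\le w\le\delta$, the function $b^2-\delta^2+(1+\delta)w$ is the chord of the convex function $(\zeta b+mw)^2$. For $w\ge\delta$ it is at least $b^2+w$. Thus $\mathcal S_\infty\subseteq\mathcal E'$.

The sets $\{w=0,\|y\|=\zeta b\}$ and $\{w=\delta,\|y\|^2=b^2+\delta\}$ lie in $\mathcal S_\infty\cap\partial\mathcal E'$. Mix their uniform measures so that the mean of $w$ is $a^2\delta(b^2+\delta)/(1+\delta)$, a number in $[0,\delta]$. Then $(1+\delta)v^2$ has mean $H/d$, and so does each $y_i^2$. The mixture is centered and has diagonal covariance, so Lemma A2 proves the claim.

In coordinates where $\mathcal E'$ is the unit ball, $B$ is a centered ellipsoid with axis ratio $\sqrt{1+\delta}$. Its Hausdorff distance from the unit ball is at least
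$$\frac{\sqrt{1+\delta}-1}{\sqrt{1+\delta}+1}\ge\frac\delta6.$$
By compactness and uniqueness of the MEE, $\mathrm{MEE}(\mathcal S)\to\mathcal E'$. A sufficiently dense finite $U$ therefore gives $\Delta_\kappa\ge\delta/7$. ∎

## Appendix E. Proof of Theorem 6

We use the polytope $\Pi_U$ of Appendix C and put $R=1/\lambda$, with $0<\lambda<1$. Consider functions on the sphere of the form
$$f=p^2\prod_{i=1}^m\ell_i,\qquad\ell_i(\omega)=\lambda-\langle u_i,\omega\rangle,\qquad2\deg p+m\le2\kappa,$$
where the $u_i$ are unit vectors. It suffices to find $\lambda$ with $\lambda^{-2}-1\ge c'd^2/(\kappa(\kappa+d))$ such that $\mathbb Ef\ge0$ for all such $f$. Then (6) holds on $\mathcal T_\kappa$, and Lemma A2 finishes the proof for small $\varepsilon$.

Write $f_i=p^2\prod_{j\ne i}\ell_j$. The norms $\|\cdot\|_q$ below refer to the law of $\omega$.

**Step 1: removing one factor.** We claim that
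$$\sum_i\|f_i\|_1\le103\,\kappa^2\lambda^{-1}\|f\|_1.\tag{7}$$
By averaging, it is enough to prove this on each great circle on which $p$ is not identically zero. Parametrize that circle by $w=e^{i\varphi}$.

A nonzero trigonometric polynomial of degree at most $N$ has the same modulus on $|w|=1$ as an algebraic polynomial of degree $2N$ with all zeros in the closed unit disc. To see this, multiply by $w^N$, reflect the outside zeros, and add zeros at the origin. Let $F_0$ represent $p^2$ in this way, and let $F_i=c_i(w-\alpha_i)(w-\alpha_i')$ represent $\ell_i$. Since $\ell_i$ has mean $\lambda$, we have $|c_i|\ge\lambda/4$.

For $|w|=1$, $|\alpha|\le1$ and $y>0$,
$$|(1+y)w-\alpha|^2\ge|w-\alpha|^2+y^2.$$
Together with Cauchy–Schwarz, this gives
$$|F_0((1+y)w)|\ge p^2,\qquad|F_i((1+y)w)|\ge|\ell_i|+\lambda y^2/4.$$

The product $F=F_0F_1\cdots F_m$ has degree at most $4\kappa$. The integral means of its reversed polynomial increase with the radius. Hence
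$$\int\Big(|f|+\frac{\lambda y^2}4\sum_i|f_i|\Big)d\varphi\le\int|F((1+y)w)|\,d\varphi\le(1+y)^{4\kappa}\int|f|\,d\varphi.$$
Taking $y=1/(2\kappa)$ proves (7), because $16(e^2-1)<103$.

**Step 2: the negative part.** Let $\Gamma$ be the supremum of $\mathbb E[|q|(s-\lambda)_+]$ over polynomials $q$ of degree at most $2\kappa$ with $\|q\|_1=1$. Wherever $f<0$, some $\ell_i$ is negative. Thus the negative part of $f$ satisfies
$$f_-\le\sum_i|f_i|(\langle u_i,\omega\rangle-\lambda)_+.$$
By (7) and rotation invariance, $\mathbb Ef=\|f\|_1-2\mathbb Ef_-$ is nonnegative whenever
$$206\,\kappa^2\,\Gamma/\lambda\le1.\tag{8}$$
We will use the cap bound
$$\mathbb P(s>\lambda)\le(1-\lambda^2)^{(d-1)/2}.$$
It follows by substituting $1-s^2=(1-\lambda^2)(1-s'^2)$ in the density and using $s\ge s'$.

**Step 3: the range $\kappa\ge d$.** On the sphere, the polynomials of degree at most $2\kappa$ form a rotation-invariant space of dimension
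$$N\le2\binom{2\kappa+d-1}{d-1}\le2\Big(\frac{3e\kappa}{d-1}\Big)^{d-1}.$$
Its reproducing kernel gives $\|q\|_\infty^2\le N\|q\|_2^2$, and so $\|q\|_\infty\le N\|q\|_1$. Choose $\sqrt{1-\lambda^2}=(d-1)/(40\kappa)$. Then $\lambda\ge1/2$ and
$$\Gamma\le(1-\lambda)\,N\,\mathbb P(s>\lambda)\le\frac{2(d-1)^2}{1600\kappa^2}\Big(\frac{3e}{40}\Big)^{d-1}.$$
Since $(d-1)^2(3e/40)^{d-1}\le1$, condition (8) holds. Moreover $\lambda^{-2}-1\ge d^2/(6400\kappa^2)$.

**Step 4: the range $\kappa\le d/400$.** For a standard Gaussian vector, every polynomial of degree at most $2\kappa$ satisfies $\|q\|_4\le3^\kappa\|q\|_2$ (Janson, 1997, Chapter 5). For homogeneous $q$, the same bound holds on the sphere. This is because the Gaussian radius is independent of the direction, and the $L^4$ norm of each of its powers is at least the $L^2$ norm.

On the sphere, the even and odd parts of any $q$ are orthogonal, and each agrees with a homogeneous polynomial. Thus $\|q\|_4\le\sqrt2\,3^\kappa\|q\|_2$. Hölder's inequality $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$ then gives $\|q\|_2\le2\cdot9^\kappa\|q\|_1$.

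Choose $\lambda^2=200\kappa/d\le1/2$. Since $\|s\|_4\le2/\sqrt d$,
$$\Gamma\le2\cdot9^\kappa\,\|s\|_4\,\mathbb P(s>\lambda)^{1/4}\le4(9e^{-12})^\kappa/\sqrt d.$$
The left side of (8) is at most $824\kappa^2(9e^{-12})^\kappa<1$. Here $\lambda^{-2}-1\ge d/(400\kappa)$.

**Step 5: the range $d/400<\kappa<d$.** Since $\mathcal T_\kappa\subseteq\mathcal T_d$, we may use the value of $\lambda$ from Step 3 at order $d$. It satisfies $\lambda^{-2}-1\ge1/6400$, while $d^2/(\kappa(\kappa+d))<400$. ∎

## Appendix F. Proof of Proposition 7

**Part (i).** We use Theorem 2.10 of Blomenhofer et al. (2026), which is announced there with a Lean certificate. It gives constants $C,r_0$, depending only on $n$ and $D$, with the following property. If $f\ge0$ on $[-1,1]^n$, $\deg f\le D$ and $r\ge r_0$, then $f+C\|f\|_\infty r^{-4}$ lies in the order-$r$ cone generated by the polynomials $1-\theta_j^2$.

Let $y$ be affine coordinates in which $\mathcal E_\star=B$, and let $\ell=1-\langle u,y\rangle$ with $\|u\|=1$. After discarding zero constraints, Slater's condition holds, because $\mathcal S$ has interior. Convex duality gives $c_i\ge0$ such that $f=\ell-\sum_ic_ig_i\ge0$ on $\mathbb R^n$.

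On $\mathcal S$ we have $0\le f\le\ell\le2$. Since $\mathcal S\subseteq[-M,M]^n$ contains a unit ball, $f$ is bounded on that cube in terms of $n,D,M$ alone. Also $M^2-\theta_j^2\in\mathcal Q_1$. The cited theorem, rescaled, gives $\ell+C'r^{-4}\in\mathcal Q_r$ for large $r$, uniformly over the class. Hence $K_r\subseteq(1+C'r^{-4})\mathcal E_\star$, and Theorem 1 yields
$$\rho_\kappa\le(1+C'r^{-4})/z_{\kappa-r+1,d}.$$
Taking $r=\lceil\kappa^{3/5}\rceil$ and using (3) proves the upper bound.

For the lower bound, use the half-spaces of Appendix C in the variables $\xi$, and add the ball constraint. For large $\kappa$ we have $R<1/z_{\kappa,d}\le M$. So (6) still holds with $\xi=R\omega$ and the other coordinates zero.

**Part (ii).** For $R\ge3$ and $0<\delta\le1$, take
$$g_1=(\theta_1-1)(\theta_1-R),\qquad g_2=(\theta_1+1)(R-\delta-\theta_1),\qquad g_3=1-\sum_{j\ge2}\theta_j^2.$$
Then $\mathcal S$ is the product of $[-1,1]$ with a unit ball. The instance is Archimedean because $\{g_2+g_3\ge0\}$ is compact.

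Let $\nu$ be the average of the uniform probability measure on $\mathcal S$ and the point mass at $\theta^*=(R,0,\dots,0)$. On its support, $g_1,g_3\ge0$. Also $g_2\ge\theta_1+1$ on $\mathcal S$, and $g_2(\theta^*)=-(R+1)\delta$. By compactness there is a constant $C$, independent of $\delta$, such that
$$\sigma(\theta^*)\le C\int_{\mathcal S}\sigma(\theta)(\theta_1+1)\,d\theta$$
for all SOS $\sigma$ of degree at most $2\kappa$. For small $\delta$ it follows that $\int f\,d\nu\ge0$ on $\mathcal Q_\kappa$.

By Jensen's inequality, every $\kappa$-certified ellipsoid contains the mean $\theta^*/2$ of $\nu$. It also contains $\mathcal S$, so its volume tends to infinity with $R$. ∎

## Appendix G. Related Work

**Convergence rates.** Nie (2014) proves finite convergence of the moment-SOS hierarchy under the classical optimality conditions, at an order that depends on the instance. Heijmans-Kuryatnikova et al. (2026) give rates in terms of a Łojasiewicz exponent. Blomenhofer et al. (2026) and Zhao and Gan (2026) obtain the optimal rates for fixed constraints. Those rates apply to the quadratic that defines $\mathcal E_\star$, which yields the bounds quoted in Section 1.

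**Low-order relaxations.** Nemirovski et al. (1999) bound the first-order gap for concentric ellipsoids by a logarithm of their number. Xia et al. (2019) study the complexity and approximation of the Chebyshev center of an intersection of balls. Mittal and Hanasusanto (2018) use copositive programming for enclosing ellipsoids. Exactness of convex hull relaxations is studied by Lasserre (2009), Helton and Nie (2010), and Kriel and Schweighofer (2018).

**Techniques.** Averaging squared Gegenbauer kernels, and linking the error to extreme zeros, are ideas used on the sphere by Fang and Fawzi (2021) and de Klerk and Laurent (2022). A factor of order $\sqrt{d/k}$ appears in the polynomial approximation of norms by Barvinok (2003). Lemma A1 is the classical extremal property of the largest zero. Estimates such as (2) are known (Driver and Jordaan, 2012; Nikolov, 2019). Reflecting zeros into the disc is a standard device for Bernstein-type inequalities.

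**Position of our results.** We have not found the identity (4), the exact constants in Theorems 2 and 4, or the lower bounds in Theorems 5 and 6 in earlier work. For one fixed instance with independent active gradients, the known $O(\kappa^{-4})$ rate is eventually smaller than our bound. Its constant cannot be uniform, however. The polytopes of Appendix C acquire independent active gradients after a small generic increase of their right-hand sides, and (6) remains true.
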